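\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IR}{\mathbb{IR}}
\DeclareMathOperator{\Mag}{mag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof for Hlad\'{i}k's Operator\\
for Preconditioned Interval Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider interval linear equations whose midpoint matrix is the identity
and whose radius matrix has spectral radius less than one. For such systems,
Hlad\'{i}k generalized the interval Gauss--Seidel operator by introducing a
parameter, and deduced from the Ning--Kearfott formula that the new operator
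loses no solution. We prove his theorem directly, for the whole range of the
parameter at once, by taking one nonnegative combination of triangle
inequalities. The proof needs no formula for the interval hull and no case
distinction.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

When the data of a linear system are known only up to intervals, one looks for
a box that contains every possible solution. Finding the smallest such box is
NP-hard \cite{Fie2006}, so practical methods usually precondition the system
and accept a larger box; see \cite{Neu1990,Rum2010} for surveys. One of them is
the magnitude method of Hlad\'{i}k \cite{Hla2013}. It rests on an enclosure
theorem \cite[Theorem~3]{Hla2013}, and the purpose of this note is to simplify
the proof of that theorem.

Our notation mostly follows \cite{Hla2013}. Interval quantities are printed in
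bold, and $\IR^{n}$ and $\IR^{n\times n}$ are the sets of interval vectors and
matrices. We write
$$
\iv{A}=[\underline{A},\overline{A}]=[A^c-A^\Delta,A^c+A^\Delta],\qquad
\Mag(\iv{A}):=\max(|\underline{A}|,|\overline{A}|),
$$
and likewise for vectors and intervals. Inequalities, maxima and absolute
values are taken entrywise, and $e_i$ is the $i$th column of the identity
matrix $I_n$. An arithmetic operation on intervals returns the set of all
results of that operation on their members. The only exception is the
abbreviation
$\iv{v}+[\gamma,-\gamma]c:=[\underline{v}+\gamma c,\overline{v}-\gamma c]$
for $\gamma,c\geq0$.

Given $\iv{A}\in\IR^{n\times n}$ and $\iv{b}\in\IR^n$, put
$$
\Sigma:=\{x\in\R^n;\ Ax=b\text{ for some }A\in\iv{A},\ b\in\iv{b}\}.
$$
An interval vector containing $\Sigma$ is an \emph{enclosure}, and the smallest
enclosure is the \emph{hull} $\iv{\Sigma}$. As in \cite{Hla2013}, all results
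are stated under the standing assumptions
\begin{align}\label{eqAss}
A^c=I_n,\qquad \rho(A^\Delta)<1,
\end{align}
where $\rho$ is the spectral radius. The first one is what preconditioning by
the midpoint inverse achieves. By the second one, the matrix
$M=(m_{ij}):=I_n-A^\Delta$ has the inverse
$M^{-1}=\sum_{k\geq0}(A^\Delta)^k\geq I_n$. Define
$$
u:=M^{-1}\Mag(\iv{b}),\qquad
d_i:=(M^{-1})_{ii},\qquad
\alpha_i:=m_{ii}-1/d_i,\qquad i=1,\dots,n.
$$
Then $u\geq0$ and $d_i\geq1$. From $1=(MM^{-1})_{ii}\leq m_{ii}d_i$ we get
$\alpha_i\geq0$ and $\underline{a}_{ii}=m_{ii}>0$. In particular, $M$ is the
comparison matrix of $\iv{A}$, denoted by $\langle A\rangle$ in \cite{Hla2013}.

Under \eqref{eqAss}, the hull is known explicitly by the work of Hansen
\cite{Han1992}, Bliek \cite{Bli1992} and Rohn \cite{Roh1993}. In the form due
to Ning and Kearfott \cite{NinKea1997}, it is
\begin{align}\label{eqNK}
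\iv{\Sigma}_i=
\frac{\iv{b}_i+(u_i/d_i-\Mag(\iv{b}_i))[-1,1]}{\iv{a}_{ii}+\alpha_i[-1,1]},
\qquad i=1,\dots,n.
\end{align}
A short derivation of this enclosure was given by Neumaier \cite{Neu1999}, and
an extension to quantified systems by Chabert and Goldsztejn \cite{ChaGol2007}.

The only earlier proof of Hlad\'{i}k's theorem that we know of is his own. It
starts from \eqref{eqNK} and from the identity $u=\Mag(\iv{\Sigma})$, quoted
from \cite{Neu1990}. We assume neither. The proof in Section~\ref{sOper} uses
only the nonnegativity of $M^{-1}$ and the triangle inequality, and
\eqref{eqNK} is recovered afterwards in Section~\ref{sMag}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The interval operator}\label{sOper}

\begin{theorem}[Hlad\'{i}k, 2013]\label{thmOper}
Assume \eqref{eqAss}, and let $\iv{x}\in\IR^n$ be an enclosure of $\Sigma$. For
all $i\in\{1,\dots,n\}$ and $\gamma_i\in[0,\alpha_i]$,
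\begin{align}\label{eqOper}
\iv{\Sigma}_i\subseteq
\frac{\iv{b}_i-\sum_{j\neq i}\iv{a}_{ij}\iv{x}_j+[\gamma_i,-\gamma_i]u_i}
{\iv{a}_{ii}+\gamma_i[-1,1]}.
\end{align}
\end{theorem}

\begin{proof}
The denominator has left endpoint $m_{ii}-\gamma_i\geq1/d_i>0$. The
off-diagonal entries of $\iv{A}$ are symmetric about zero, so the numerator is
$[\underline{b}_i-r,\overline{b}_i+r]$ with
$$
r:=\sum_{j\neq i}a^\Delta_{ij}\Mag(\iv{x}_j)-\gamma_iu_i.
$$

Choose a diagonal matrix $S$ with diagonal entries $\pm1$ such that
$S\Mag(\iv{b})\in\iv{b}$. Since $SMS=I_n-SA^\Delta S\in\iv{A}$ and
$(SMS)(Su)=S\Mag(\iv{b})$, we have $Su\in\Sigma\subseteq\iv{x}$. Hence
$u\leq\Mag(\iv{x})$.

Now put
\begin{align}\label{eqLambda}
\lambda^T:=(m_{ii}-\gamma_i)\,e_i^TM^{-1}-e_i^T.
\end{align}
Then $\lambda\geq0$, because $M^{-1}\geq0$ and $(m_{ii}-\gamma_i)d_i\geq1$. For
every $y\in\R^n$,
$$
\lambda^TMy=(m_{ii}-\gamma_i)y_i-(My)_i
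=\sum_{j\neq i}a^\Delta_{ij}y_j-\gamma_iy_i.
$$
Taking $y=u$ gives $0\leq\lambda^T\Mag(\iv{b})\leq r$. In particular, the
numerator is the proper interval $\iv{b}_i+r[-1,1]$.

Let $Ax=b$ with $A\in\iv{A}$ and $b\in\iv{b}$. The triangle inequality applied
to $x=b+(I_n-A)x$ gives
\begin{align}\label{eqTri}
M|x|\leq\Mag(\iv{b}).
\end{align}
Multiplying by $\lambda^T$, we get $\lambda^TM|x|\leq r$, and therefore
\begin{align}\label{eqRes}
|b_i-a_{ii}x_i|\leq\sum_{j\neq i}a^\Delta_{ij}|x_j|
=\lambda^TM|x|+\gamma_i|x_i|\leq r+\gamma_i|x_i|.
\end{align}
Thus $b_i-a_{ii}x_i=\theta(r+\gamma_i|x_i|)$ for some $\theta\in[-1,1]$, that
is,
$$
x_i=\frac{b_i-\theta r}{a_{ii}+\theta\gamma_i\sgn(x_i)}
\in\frac{\iv{b}_i+r[-1,1]}{\iv{a}_{ii}+\gamma_i[-1,1]}.
$$
This interval contains $x_i$ for every $x\in\Sigma$, so it contains
$\iv{\Sigma}_i$.
\end{proof}

The choice $\gamma_i=0$ is the interval Gauss--Seidel operator. The other end
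of the range is explained by \eqref{eqLambda}: $\alpha_i$ is the largest value
of $\gamma_i$ for which $\lambda$ is nonnegative. The vector $\lambda$ serves
only in the proof and is never computed. As in \cite{Hla2013}, lower bounds on
$u$ and $d$ suffice in practice. Indeed, replacing $u_i$ in \eqref{eqOper} by a
nonnegative lower bound cannot decrease $r$, and $0<\underline{d}_i\leq d_i$
implies $m_{ii}-1/\underline{d}_i\leq\alpha_i$.

\subsection{Comparison to earlier proofs}

The argument of \cite{Hla2013} has three stages. It imports \eqref{eqNK}, which
needs a proof of its own. It then rewrites the numerator of \eqref{eqNK} to
obtain the theorem for $\gamma_i=\alpha_i$. Finally, it passes to
$0<\gamma_i<\alpha_i$ by comparing the endpoints of two interval quotients,
with three sign cases for each endpoint. Neumaier's derivation \cite{Neu1999}
makes the first stage short, but the other two must still be added to it. In
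the proof above, the multiplication by $\lambda^T$ replaces this chain. A
general $\gamma_i$ costs no more than $\gamma_i=\alpha_i$, and no endpoint of a
quotient is ever evaluated.

Apart from \eqref{eqLambda}, the ingredients are classical. Inequality
\eqref{eqTri} is a standard consequence of the Oettli--Prager inequality
\cite{OetPra1964}, and $SMS$ is one of Rohn's vertex matrices \cite{Roh1989}.
Multiplying inequalities of this kind by a row of $M^{-1}$ is an idea from
Rohn's proof of the hull formula \cite{Roh1993}. Bounding $|b_i-a_{ii}x_i|$ by
an affine function of $|x_i|$, and turning the bound into an interval quotient,
follows Neumaier \cite{Neu1999}. For $\gamma_i=\alpha_i$ and $\iv{x}=[-u,u]$,
our proof should therefore be regarded as a variant of those derivations. What
we add is the multiplier \eqref{eqLambda}, which yields both $r\geq0$ and
\eqref{eqRes} for every admissible $\gamma_i$, already in the form that the
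operator requires.

\begin{example}
Take $i=1$, $A^c=I_2$ and
$$
A^\Delta=\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix},\quad
\iv{b}=\begin{pmatrix}3\\0\end{pmatrix},\quad\text{so that}\quad
M^{-1}=\frac13\begin{pmatrix}4&2\\2&4\end{pmatrix},\quad
u=\begin{pmatrix}4\\2\end{pmatrix},\quad \alpha_1=\frac14.
$$
The rows of \eqref{eqTri} are $|x_1|-\frac12|x_2|\leq3$ and
$|x_2|-\frac12|x_1|\leq0$. Adding them with the weights
$\lambda=\frac13(1-4\gamma_1,\,2-2\gamma_1)^T$ gives
$\frac12|x_2|\leq1-4\gamma_1+\gamma_1|x_1|$. For the enclosure $\iv{x}=[-u,u]$,
we have $r=1-4\gamma_1$ and
$$
\iv{\Sigma}_1\subseteq
\frac{[2+4\gamma_1,\,4-4\gamma_1]}{[1-\gamma_1,\,1+\gamma_1]}
=\left[\frac{2+4\gamma_1}{1+\gamma_1},\,4\right].
$$
As $\gamma_1$ grows from $0$ to $\frac14$, this interval shrinks from $[2,4]$
to $[\frac{12}{5},4]$, which is the exact range of $x_1=3/(1-a_{12}a_{21})$.
Beyond $\frac14$, the weight $\lambda_1$ is negative and the numerator is no
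longer a proper interval.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consequences for the magnitude method}\label{sMag}

The original proof has two by-products: it shows that $\gamma_i=\alpha_i$ is
the best parameter for the magnitude method, and that this parameter gives the
hull. They are not part of Theorem~\ref{thmOper}, but we check that they too
can be obtained without \eqref{eqNK} and without cases. We continue to assume
\eqref{eqAss}.

Multiplying \eqref{eqTri} by $M^{-1}$ shows that $[-u,u]$ is an enclosure. The
magnitude method applies the operator once to this box. For the exact $u$ and
for $\gamma_i\in[0,\alpha_i]$, it returns
$$
\iv{x}^*_i(\gamma_i):=
\frac{\iv{b}_i+(q_i-\gamma_iu_i)[-1,1]}{\iv{a}_{ii}+\gamma_i[-1,1]},
\qquad
q_i:=\sum_{j\neq i}a^\Delta_{ij}u_j=m_{ii}u_i-\Mag(\iv{b}_i).
$$
Here $q_i-\gamma_iu_i=r\geq0$. A number $t$ lies in $\iv{x}^*_i(\gamma_i)$ if
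and only if
\begin{align}\label{eqMem}
|\beta-at|\leq q_i-\gamma_i(u_i-|t|)
\quad\text{for some }a\in\iv{a}_{ii},\ \beta\in\iv{b}_i.
\end{align}
Necessity is the triangle inequality, and sufficiency is the last step in the
proof of Theorem~\ref{thmOper}.

\begin{proposition}\label{propNest}
If $0\leq\gamma'_i\leq\gamma_i\leq\alpha_i$, then
$\iv{x}^*_i(\gamma_i)\subseteq\iv{x}^*_i(\gamma'_i)$.
\end{proposition}

\begin{proof}
Let $t$ satisfy \eqref{eqMem}. The left-hand side is at least
$m_{ii}|t|-\Mag(\iv{b}_i)=q_i-m_{ii}(u_i-|t|)$. Hence
$(m_{ii}-\gamma_i)(u_i-|t|)\geq0$, and so $|t|\leq u_i$. Therefore
\eqref{eqMem} remains true when $\gamma_i$ is decreased.
\end{proof}

The interval $\iv{x}^*_i(0)$ is the $i$th entry of the limit Gauss--Seidel
enclosure \cite[Theorem~2]{Hla2013}, so the case $\gamma'_i=0$ gives
\cite[Proposition~4]{Hla2013}. The next statement is
\cite[Proposition~3]{Hla2013}. Since $q_i-\alpha_iu_i=u_i/d_i-\Mag(\iv{b}_i)$,
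it is also the formula \eqref{eqNK}.

\begin{proposition}\label{propHull}
For every $i$, the interval $\iv{x}^*_i(\alpha_i)$ equals $\iv{\Sigma}_i$.
\end{proposition}

\begin{proof}
Let $t$, $a$, $\beta$ satisfy \eqref{eqMem} with $\gamma_i=\alpha_i$. By
Theorem~\ref{thmOper}, it suffices to find $x\in\Sigma$ with $x_i=t$. Put
$$
y:=u-\frac{u_i-|t|}{d_i}\,M^{-1}e_i.
$$
Then $y_i=|t|$, $(My)_j=\Mag(\iv{b}_j)$ for $j\neq i$, and
$$
\sum_{j\neq i}a^\Delta_{ij}y_j=m_{ii}|t|-(My)_i=q_i-\alpha_i(u_i-|t|).
$$
By \eqref{eqMem}, $\beta=at+\theta\sum_{j\neq i}a^\Delta_{ij}y_j$ for some
$\theta\in[-1,1]$. Take $S$ from the proof of Theorem~\ref{thmOper}, reset
$S_{ii}\in\{\pm1\}$ so that $S_{ii}|t|=t$, and let $x:=Sy$. Then $x_i=t$, and
$x$ satisfies every equation of $(SMS)x=S\Mag(\iv{b})$ with index $j\neq i$. As
the $i$th equation, use
$ax_i+\sum_{j\neq i}\theta a^\Delta_{ij}S_{jj}x_j=\beta$. The resulting system
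has its matrix in $\iv{A}$ and its right-hand side in $\iv{b}$, so
$x\in\Sigma$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For systems with $A^c=I_n$ and $\rho(A^\Delta)<1$, each component of
Hlad\'{i}k's operator comes from one nonnegative combination of the rows of
$M|x|\leq\Mag(\iv{b})$. The restriction $\gamma_i\leq\alpha_i$ says precisely
that the weights are nonnegative. This gives a self-contained proof of the
enclosure theorem under its original hypotheses, and the Ning--Kearfott formula
is no longer a prerequisite for it. It remains to be seen whether similar
multipliers lead to useful operators for systems with dependent coefficients.

\begin{thebibliography}{99}

\bibitem{Bli1992}
C.~Bliek.
\emph{Computer methods for design automation}.
PhD thesis, Massachusetts Institute of Technology, 1992.

\bibitem{ChaGol2007}
G.~Chabert and A.~Goldsztejn.
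Extension of the Hansen--Bliek method to right-quantified linear systems.
\emph{Reliab. Comput.}, 13(4):325--349, 2007.

\bibitem{Fie2006}
M.~Fiedler, J.~Nedoma, J.~Ram\'{i}k, J.~Rohn, and K.~Zimmermann.
\emph{Linear optimization problems with inexact data}.
Springer, New York, 2006.

\bibitem{Han1992}
E.~R. Hansen.
Bounding the solution of interval linear equations.
\emph{SIAM J. Numer. Anal.}, 29(5):1493--1503, 1992.

\bibitem{Hla2013}
M.~Hlad\'{i}k.
A new operator and method for solving interval linear equations.
arXiv:1306.6739, 2013. Journal version: New operator and method for solving
real preconditioned interval linear equations.
\emph{SIAM J. Numer. Anal.}, 52(1):194--206, 2014.
Statements and proofs are cited from the arXiv version.

\bibitem{Neu1990}
A.~Neumaier.
\emph{Interval methods for systems of equations}.
Cambridge University Press, Cambridge, 1990.

\bibitem{Neu1999}
A.~Neumaier.
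A simple derivation of the Hansen--Bliek--Rohn--Ning--Kearfott enclosure for
linear interval equations.
\emph{Reliab. Comput.}, 5(2):131--136, 1999.

\bibitem{NinKea1997}
S.~Ning and R.~B. Kearfott.
A comparison of some methods for solving linear interval equations.
\emph{SIAM J. Numer. Anal.}, 34(4):1289--1305, 1997.

\bibitem{OetPra1964}
W.~Oettli and W.~Prager.
Compatibility of approximate solution of linear equations with given error
bounds for coefficients and right-hand sides.
\emph{Numer. Math.}, 6:405--409, 1964.

\bibitem{Roh1989}
J.~Rohn.
Systems of linear interval equations.
\emph{Linear Algebra Appl.}, 126:39--78, 1989.

\bibitem{Roh1993}
J.~Rohn.
Cheap and tight bounds: The recent result by E.~Hansen can be made more
efficient.
\emph{Interval Comput.}, 1993(4):13--21, 1993.

\bibitem{Rum2010}
S.~M. Rump.
Verification methods: Rigorous results using floating-point arithmetic.
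\emph{Acta Numer.}, 19:287--449, 2010.

\end{thebibliography}

\end{document}
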